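\documentclass[letterpaper,UKenglish]{lipics-v2016}

\usepackage{microtype}
\usepackage{algpseudocode,algorithm}

\newcommand{\RR}{\mathsf{RR}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cP}{\mathcal{P}}

\title{A short analysis of the approximation algorithms for multi-labeling and vertex happiness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short analysis for multi-labeling and vertex happiness}
\authorrunning{Claude}
\Copyright{Claude}
\subjclass{F.2.2 Nonnumerical Algorithms and Problems}
\keywords{Vertex happiness; multi-labeling; submodular function; randomized rounding}

\begin{document}
\maketitle

\begin{abstract}
We revisit the submodular and supermodular multi-labeling (Sub-ML and Sup-ML) problems with $k$ labels,
and their special cases, the minimum unhappy vertices (MUHV) and maximum happy vertices (MHV) problems.
Xu, Zhang, Goebel and Lin showed that one rounding algorithm achieves the ratio $2-\frac 2k$ for the two minimization problems
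and $\frac 2k$ for the two maximization problems.
They rely on an analysis by Ene, Vondr\'ak and Wu, most of which goes into paying for the elements that the rounding threshold leaves unlabeled.
We give a short proof of the same guarantees for the same algorithm, in which these elements cost nothing.
The possible unlabeled sets form a chain, so subtracting one modular function makes a submodular objective vanish on all of them while keeping it non-negative.
The subtraction lowers every integral or fractional solution by the same amount,
and afterwards the ratio $2-\frac 2k$ follows by comparing two integrals term by term.
For a supermodular objective the comparison needs no subtraction and gives $\frac 2k$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Zhang and Li~\cite{ZL15} introduced the following coloring problem.
The input is a graph $G=(V,E)$ with vertex weights $w(v)\ge 0$, in which some vertices already carry colors from $\{1,2,\ldots,k\}$.
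Once the other vertices have been colored too, a vertex $v$ is called {\em happy} if its closed neighborhood $N[v]$ is monochromatic, and {\em unhappy} otherwise.
The {\em maximum happy vertices} (MHV) problem asks for a completion with the largest happy weight,
and the {\em minimum unhappy vertices} (MUHV) problem for one with the smallest unhappy weight.
As usual, we take $k\ge 2$ and assume that each color occurs in the input.

Xu, Zhang, Goebel and Lin~\cite{XZGL16} expressed the two objectives through the set functions
\begin{equation}
\label{eq:fg}
g(X) := \sum_{v:\,N[v]\subseteq X} w(v) \qquad\mbox{and}\qquad f(X) := \sum_{v\in X} w(v) - g(X), \qquad X\subseteq V.
\end{equation}
Summed over the color classes, $g(\cdot)$ gives the happy weight and $f(\cdot)$ the unhappy weight.
Here $f(\cdot)$ is {\em submodular}, meaning that $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$,
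and $g(\cdot)$ is {\em supermodular}, meaning that the reverse inequality holds.

This leads to two general problems.
Let $T_1,\ldots,T_k$ be disjoint non-empty subsets of a finite set $V$.
A partition $\cP=(P_1,\ldots,P_k)$ of $V$ is {\em feasible} if $T_i\subseteq P_i$ for every $i$,
and for any set function $\phi(\cdot)$ we write $\phi(\cP):=\sum_{i=1}^k\phi(P_i)$.
The {\em submodular multi-labeling} (Sub-ML) problem is to minimize $f(\cP)$ over the feasible partitions,
for an arbitrary non-negative submodular $f(\cdot)$ with $f(\emptyset)=0$.
The {\em supermodular multi-labeling} (Sup-ML) problem is to maximize $g(\cP)$,
for an arbitrary non-negative supermodular $g(\cdot)$ with $g(\emptyset)=0$.
The functions are given by value oracles.

\subsection{Related research}
For MHV, the ratio $\frac 1k$ is due to Zhang and Li~\cite{ZL15},
and the ratio $\frac 1{\Delta+1}$ on graphs of maximum degree $\Delta$ to Zhang {\it et al.}~\cite{ZJL15}, who rounded a linear program (LP).
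The main theorem of Xu {\it et al.}~\cite{XZGL16} (see also the journal version~\cite{XCZG19}) is that a randomized rounding algorithm, called $\RR$,
is a $(2-\frac 2k)$-approximation for Sub-ML and MUHV and a $\frac 2k$-approximation for Sup-ML and MHV.

When every $T_i$ is a singleton, Sub-ML is the {\em submodular multiway partition} (Sub-MP) problem of Zhao {\it et al.}~\cite{ZNI05}.
Chekuri and Ene~\cite{CE11sca,CE11smp} introduced its convex relaxation and obtained the ratio $2$ by rounding at a random threshold above $\frac 12$.
Their central inequality bounds the expected cost of the unlabeled set, and is proved by an induction over the elements.
Bi {\it et al.}~\cite{BCJ25} later adapted this induction to obtain the ratio $\frac 43$ for monotone functions.

Ene {\it et al.}~\cite{EVW13} gave the unlabeled set a random label, which is the algorithm $\RR$, and proved the ratio $2-\frac 2k$.
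Theirs is the simplest earlier proof that we know of, and it is the one invoked in~\cite{XZGL16}, where the supermodular case is left to an analogous argument.
After computing the expected cost, it takes four more lemmas~\cite[Lemmas 2.5--2.8]{EVW13}.
These apply convexity to $k-1$ auxiliary vectors, derive the Chekuri--Ene inequality by $k-1$ successive uncrossings,
and run a second sequence of uncrossings inside the unlabeled set to improve a coefficient from $k$ to $k-2$.
Two of the resulting bounds are then added with weights $\frac{k-2}{k-1}$ and $\frac 1{k-1}$.

\subsection{Our contributions}
We prove the main theorem of~\cite{XZGL16}, for the same algorithm and with the same ratios,
using neither those four lemmas nor the Chekuri--Ene inequality.
We subtract from $f(\cdot)$ a modular function that agrees with it on every set that the threshold can leave unlabeled.
The submodular inequality then appears only twice: to see that the difference is non-negative, and to drop the unlabeled set from the cost.
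Each label and each threshold is treated on its own, and convexity is needed only for the running time.

The ingredients are known.
The formula for the expected cost, Eq.~(\ref{eq:alg}) below, is Lemma~2.4 of~\cite{EVW13}.
The modular function is the greedy vector of Edmonds~\cite{Edm70}, and subtracting such a vector is a standard normalization of submodular functions.
The order in which we take the elements is that of Chekuri and Ene, whose induction also compares marginal values with those along this order~\cite[Lemma 4.5]{CE11smp}.
What we believe to be new is the observation that normalizing along this order, before the analysis starts, removes the need to bound the cost of the unlabeled set.
Everything used in the analysis of the rounding is proved below.

\subsection{Organization}
Section~\ref{sec:prelim} describes the algorithm and computes its expected value.
Section~\ref{sec:ml} contains the new proof.
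Sections~\ref{sec:mhv} and~\ref{sec:muhv} specialize the result to MHV and MUHV, and recall from~\cite{XZGL16} in what sense the ratios are tight.
Section~\ref{sec:concl} concludes.
Appendix~\ref{app:ce} obtains the Chekuri--Ene inequality as a by-product.

\section{Preliminaries}
\label{sec:prelim}
Let $V=\{v_1,\ldots,v_n\}$.
A {\em fractional labeling} consists of $k$ vectors $\by_i=(y^i_1,\ldots,y^i_n)\in[0,1]^n$ such that
$\sum_{i=1}^k y^i_j=1$ for every $j$, and $y^i_j=1$ whenever $v_j\in T_i$.
For $\theta\in[0,1]$ put
\[
S_i(\theta):=\{v_j\mid y^i_j>\theta\},\qquad
R(\theta):=V-\bigcup_{i=1}^k S_i(\theta)=\{v_j\mid \max_i y^i_j\le\theta\}.
\]
The {\em Lov\'asz extension}~\cite{L83} of a set function $\phi(\cdot)$ has the value $\hat\phi(\by_i):=\int_0^1\phi(S_i(\theta))\,d\theta$ at $\by_i$.
Folding the unit interval at $\frac 12$, we write the value of the fractional labeling as
\begin{equation}
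\label{eq:lp}
\sum_{i=1}^k\hat\phi(\by_i)=\sum_{i=1}^k\int_{1/2}^1\Big[\phi\big(S_i(\theta)\big)+\phi\big(S_i(1-\theta)\big)\Big]\,d\theta .
\end{equation}

The {\em relaxation} of Sub-ML minimizes $\sum_i\hat f(\by_i)$ over the fractional labelings, and that of Sup-ML maximizes $\sum_i\hat g(\by_i)$.
They are indeed relaxations, since the indicator vectors of a feasible partition $\cP$ form a fractional labeling of value $\phi(\cP)$.
The extension of a submodular function is convex, and that of a supermodular function is concave~\cite{L83}.
The ellipsoid method therefore solves both relaxations in time polynomial in $n$ and the encoding length of the (rational) function values~\cite{GLS88,CE11sca}.
For MHV and MUHV they are LPs of polynomial size, as we shall see.

\begin{algorithm}[htb]
\caption*{{\bf Algorithm $\RR$}~\cite{EVW13,XZGL16}}
\begin{algorithmic}[1]
\State Compute a fractional labeling that is optimal for the relaxation.
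\State Draw $\theta\in(\frac 12,1)$ and $i'\in\{1,\ldots,k\}$, uniformly and independently.
\State Return $\cP$, where $P_{i'}=S_{i'}(\theta)\cup R(\theta)$ and $P_i=S_i(\theta)$ for $i\ne i'$.
\end{algorithmic}
\end{algorithm}

For $\frac 12<\theta<1$ the sets $S_i(\theta)$ are disjoint and $T_i\subseteq S_i(\theta)$, so $\cP$ is feasible.
If $y^i_j>1-\theta$, then all other coordinates of $v_j$ are below $\theta$, so $v_j$ lies in $S_i(\theta)$ or in $R(\theta)$.
Hence $S_i(\theta)\subseteq S_i(1-\theta)\subseteq S_i(\theta)\cup R(\theta)$, and therefore
\[
S_i(\theta)\cup R(\theta)=S_i(1-\theta)\cup R(\theta).
\]
Since $\theta$ has density $2$ and $i'=i$ has probability $\frac 1k$, every set function $\phi(\cdot)$ satisfies
\begin{equation}
\label{eq:alg}
\Ex[\phi(\cP)]=\sum_{i=1}^k\int_{1/2}^1\Big[\Big(2-\frac 2k\Big)\phi\big(S_i(\theta)\big)+\frac 2k\,\phi\big(S_i(1-\theta)\cup R(\theta)\big)\Big]\,d\theta .
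\end{equation}
Eq.~(\ref{eq:alg}) differs from Eq.~(\ref{eq:lp}) only in the set $R(\theta)$ and in the two coefficients, which satisfy $\frac 2k\le 2-\frac 2k$.

\section{The multi-labeling (Sub-ML and Sup-ML) problems}
\label{sec:ml}
Let $f(\cdot)$ be the function of a Sub-ML instance, and fix any fractional labeling.
Number the elements so that $\max_i y^i_j$ is non-decreasing in $j$, and let $V_j:=\{v_1,\ldots,v_j\}$ for $0\le j\le n$.
Then {\em every $R(\theta)$ is one of the prefixes $V_j$}.
Define
\begin{equation}
\label{eq:h}
m_j:=f(V_j)-f(V_{j-1}),\qquad h(X):=f(X)-\sum_{v_j\in X}m_j .
\end{equation}

\begin{lemma}
\label{lem:h}
The function $h(\cdot)$ is submodular, vanishes on every prefix, and is non-negative.
\end{lemma}
\begin{proof}
The subtracted sum contributes equally to both sides of the submodular inequality, so $h(\cdot)$ is submodular.
On $V_j$ the sum telescopes to $f(V_j)$, so $h(V_j)=0$.
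If $v_j$ is the last element of a non-empty set $X$, then
\[
h(X)=h(X)+h(V_{j-1})\ge h(V_j)+h(X-\{v_j\})=h(X-\{v_j\}).
\]
Deleting the elements one at a time gives $h(X)\ge h(\emptyset)=0$.
\end{proof}

By Lemma~\ref{lem:h}, adding $R(\theta)$ to a set $X$ never increases $h(\cdot)$:
\[
h\big(X\cup R(\theta)\big)\le h(X)+h\big(R(\theta)\big)-h\big(X\cap R(\theta)\big)\le h(X).
\]
Take $\phi=h$ in Eq.~(\ref{eq:alg}), drop $R(\theta)$, and raise the coefficient $\frac 2k$ to $2-\frac 2k$, as $h\ge 0$ allows.
By Eq.~(\ref{eq:lp}), the result is
\[
\Ex[h(\cP)]\le\Big(2-\frac 2k\Big)\sum_{i=1}^k\hat h(\by_i).
\]
It remains to return to $f(\cdot)$.
Each $v_j$ lies in exactly one part of $\cP$, and it lies in $S_i(\theta)$ for a range of $\theta$ of length $y^i_j$, where $\sum_i y^i_j=1$.
Passing from $f(\cdot)$ to $h(\cdot)$ thus lowers both the value of $\cP$ and the fractional value by exactly $\sum_j m_j=f(V)$.
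Consequently,
\begin{equation}
\label{eq:main}
\Ex[f(\cP)]\le f(V)+\Big(2-\frac 2k\Big)\Big(\sum_{i=1}^k\hat f(\by_i)-f(V)\Big)\le\Big(2-\frac 2k\Big)\sum_{i=1}^k\hat f(\by_i),
\end{equation}
where the last step uses $f(V)\ge 0$ and $k\ge 2$.
For the fractional labeling chosen by $\RR$, the last sum is at most the optimum of the instance.
This establishes the first guarantee.

\begin{theorem}{\rm \cite{EVW13,XZGL16}}
\label{thm:sub}
On every Sub-ML instance, the expected cost of the partition returned by $\RR$ is at most $2-\frac 2k$ times the optimum of the relaxation,
and hence at most $2-\frac 2k$ times the optimum.
\end{theorem}

Now let $g(\cdot)$ be the function of a Sup-ML instance.
It is monotone, because for $X\subseteq Y$ supermodularity and $g(\emptyset)=0$ give $g(Y)\ge g(X)+g(Y-X)\ge g(X)$.
Take $\phi=g$ in Eq.~(\ref{eq:alg}), drop $R(\theta)$, and lower the coefficient $2-\frac 2k$ to $\frac 2k$, as $g\ge 0$ allows.
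By Eq.~(\ref{eq:lp}), the result is
\[
\Ex[g(\cP)]\ge\frac 2k\sum_{i=1}^k\hat g(\by_i),
\]
which establishes the second guarantee.

\begin{theorem}{\rm \cite{XZGL16}}
\label{thm:sup}
On every Sup-ML instance, the expected value of the partition returned by $\RR$ is at least $\frac 2k$ times the optimum of the relaxation,
and hence at least $\frac 2k$ times the optimum.
\end{theorem}

As in~\cite{CE11smp}, the randomness can be removed.
The output is determined by the prefix $R(\theta)$ and the label $i'$, so one may list the at most $k(n+1)$ possible outputs and keep the best.

\section{The maximum happy vertices (MHV) problem}
\label{sec:mhv}
The results and constructions of this section and the next are those of~\cite{XZGL16}, and are included for completeness.

The function $g(\cdot)$ of Eq.~(\ref{eq:fg}) is a non-negative combination of the indicators of the conditions $N[v]\subseteq X$, and $g(\emptyset)=0$.
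Each indicator is supermodular: a set contained in one of $X,Y$ is contained in $X\cup Y$, and a set contained in both is also contained in $X\cap Y$.
So MHV is a case of Sup-ML, with $T_i$ the set of vertices pre-colored $i$, and Theorem~\ref{thm:sup} applies.

\begin{corollary}
\label{cor:mhv}
For MHV, the algorithm $\RR$ achieves the ratio $\frac 2k$.
\end{corollary}

We have $N[v_j]\subseteq S_i(\theta)$ exactly when $\theta<\min_{v_p\in N[v_j]}y^i_p$, and so
\begin{equation}
\label{eq:ghat}
\hat g(\by_i)=\sum_{j=1}^n w(v_j)\min_{v_p\in N[v_j]}y^i_p .
\end{equation}
With one variable for each minimum, the relaxation becomes the LP of Zhang {\it et al.}~\cite{ZJL15}.

To see that the analysis is tight, subdivide once every edge of the complete graph on $t_1,\ldots,t_k$.
Give $t_i$ color $i$ and weight $1$, and leave the subdividing vertices uncolored with weight $0$.
Any two of the $t_i$ have a common neighbor, so at most one of them is happy.
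If each subdividing vertex is split equally between the colors of its two neighbors, Eq.~(\ref{eq:ghat}) gives the fractional value $\frac k2$.
This matches the bound of Theorem~\ref{thm:sup}.

\begin{corollary}
For MHV, the integrality gap of the relaxation is exactly $\frac 2k$.
\end{corollary}

\section{The minimum unhappy vertices (MUHV) problem}
\label{sec:muhv}
The function $f(\cdot)$ of Eq.~(\ref{eq:fg}) is a modular function minus a supermodular one, and so it is submodular.
It is non-negative because $v\in N[v]$, and $f(\emptyset)=0$.
So MUHV is a case of Sub-ML, and Theorem~\ref{thm:sub} applies.

\begin{corollary}
\label{cor:muhv}
For MUHV, the algorithm $\RR$ achieves the ratio $2-\frac 2k$.
\end{corollary}

By Eq.~(\ref{eq:ghat}), $\hat f(\by_i)=\sum_j w(v_j)\max_{v_p\in N[v_j]}(y^i_j-y^i_p)$.
With one variable for each maximum, the relaxation becomes the LP for MUHV in~\cite{XZGL16}.
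On the subdivided complete graph every coloring has unhappy weight at least $k-1$,
whereas the fractional labeling above has value $k-\frac k2=\frac k2$.
This matches the bound of Theorem~\ref{thm:sub}.

\begin{corollary}
For MUHV, the integrality gap of the relaxation is exactly $2-\frac 2k$.
\end{corollary}

Finally, we recall why no other algorithm is expected to do better.
The {\em hypergraph multiway cut} problem asks for a minimum-weight set of hyperedges whose removal separates $k$ given terminals from each other.
Under the Unique Games Conjecture (a proof of which was announced in~\cite{OAI26}),
it is NP-hard to approximate within $2-\frac 2k-\epsilon$, for every fixed $k\ge 3$ and $\epsilon>0$~\cite{EVW13}.
Form the incidence graph of the hypergraph, let each hyperedge node keep its weight, give the other nodes weight $0$, and pre-color the $i$-th terminal $i$.
In any coloring the happy hyperedges are monochromatic, so the unhappy ones form a multiway cut.
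Conversely, after deleting the nodes of a multiway cut we can give each component a single color, which makes every remaining hyperedge node happy.
The hardness therefore carries over to MUHV.

\section{Conclusions}
\label{sec:concl}
We gave a short proof that the algorithm $\RR$ achieves the ratio $2-\frac 2k$ for Sub-ML and MUHV, and the ratio $\frac 2k$ for Sup-ML and MHV.
The two ratios are the two coefficients of Eq.~(\ref{eq:alg}), and they can be read off as soon as the unlabeled set is dropped.
In the supermodular case, monotonicity permits this.
In the submodular case, it is permitted after subtracting the greedy vector along the chain of unlabeled sets,
which changes the value of every solution by the same constant.

\appendix
\section{The Chekuri--Ene inequality}
\label{app:ce}
This appendix is not used above.
The inequality on which the earlier analyses rest (\cite[Theorem 1.5]{CE11smp}, \cite[Lemma 2.5]{EVW13}) states that,
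for $f(\cdot)$ as in Sub-ML, any fractional labeling and any $\delta\in[\frac 12,1]$,
\[
\sum_{i=1}^k\int_0^\delta f\big(S_i(\theta)\big)\,d\theta\ \ge\ \int_0^\delta f\big(V-R(\theta)\big)\,d\theta+\int_0^1 f\big(R(\theta)\big)\,d\theta .
\]
\begin{proof}
Both sides are linear in $f(\cdot)$, so by Eq.~(\ref{eq:h}) we may treat $h(\cdot)$ and the modular part separately.
For $h(\cdot)$ the last integral is $0$, and $\sum_i h(S_i(\theta))\ge h(\bigcup_i S_i(\theta))$ because $h(\cdot)$ is non-negative and submodular.
For the modular part, let $\alpha_j:=\max_i y^i_j$.
Apart from one largest coordinate, the coordinates of $v_j$ are at most $\frac 12\le\delta$ and sum to $1-\alpha_j$.
The coefficient of $m_j$ on the left is thus $\sum_i\min\{y^i_j,\delta\}=\min\{\alpha_j,\delta\}+(1-\alpha_j)$, which is also its coefficient on the right.
\end{proof}

\end{document}
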